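# Landmark Residual Networks and a Square-Root Law for Goal-Conditioned Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Critic architectures for goal-conditioned reinforcement learning (GCRL) try to save data by exploiting structure that all optimal value functions share, such as the triangle inequality. We determine how much such structure there is. Consider arbitrary stochastic environments with $S$ states, $A$ actions, $G\le S$ goals and effective horizon $H\gtrsim\log S$. Up to logarithmic factors, the number of bits needed to represent all normalized optimal action-values to accuracy $\epsilon$ is exactly
$$B^\star=SA\cdot\min\left\{\sqrt{G/A}+\epsilon^{-2},\ H\epsilon^{-2},\ G\right\},$$
and the number of noisy value labels needed to learn them is $B^\star/\epsilon^2$. At long horizons, the cost of a critic thus grows as the square root of the number of goals. With few actions and every state a goal, it is $S^{3/2}$, whereas a value table, a transition model and a general quasimetric each cost $S^2$. The square-root bound is attained by an explicit architecture, the *landmark residual network* (LRN), which also handles arbitrary families of bounded rewards. Actors admit no such saving: a near-optimal goal-conditioned policy can require $\Omega(S^2)$ bits.

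## 1 Introduction

A goal-conditioned agent must solve many tasks in one environment. Its critic $Q(s,a,g)$ has an entry for every state, action and goal, and the premise of universal value functions (Schaul et al. 2015) is that these entries need not be learned separately. All goals share the same dynamics, so the values of some goals should constrain the values of others.

Liu et al. (2022) made one such constraint explicit. They proved that the optimal value $Q^*$ obeys a triangle inequality when goals are state-action pairs. They also designed the metric residual network (MRN), whose head enforces the inequality and approximates any quasipseudometric to additive error $\epsilon$. MRN learns faster than unconstrained critics in their experiments, and they use a small regression problem to illustrate how it generalizes.

This raises a basic question. *How much can any inductive bias save if it must be valid in every environment?* For deterministic dynamics the answer is easy, since the transition table has only $SA$ entries. For stochastic dynamics with a long horizon and $G=S$, the standard descriptions of $Q^*$ all have size about $S^2A$. To our knowledge, no polynomial saving was known.

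We answer the question up to logarithmic factors.

- We show that the optimal size of a critic is $\tilde\Theta(B^\star)$, with matching dependence on states, actions, goals, horizon and accuracy (Thm. 1).
- We introduce LRN, which attains the square-root term. It represents a goal by its values at a few landmark states, and recovers all other values with $O(\log(1/\epsilon))$ residual blocks (Thm. 2).
- We show that learning $Q^*$ by regression takes $\tilde\Theta(B^\star/\epsilon^2)$ samples. Learning an arbitrary quasimetric takes polynomially more, so the triangle inequality captures only part of the available structure (Thm. 3).
- We show that neither actors nor critics with relative error can be compressed in this way (Prop. 3).

## 2 Preliminaries

We first fix the GCRL model and then define the two costs that we study.

### 2.1 Goal-conditioned Reinforcement Learning

We use the formulation of Liu et al. (2022) with finite spaces $\mathcal S,\mathcal A,\mathcal G$ of sizes $S,A,G$. Let $\mathcal X=\mathcal S\times\mathcal A$ and $n=SA$. A pair $x\in\mathcal X$ leads to a next state drawn from $P_x$. An onto map $M:\mathcal X\to\mathcal G$ defines the reward, which is $r_g(x)=0$ if $M(x)=g$ and $-1$ otherwise. Episodes do not terminate. The discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$.

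We rescale $Q^*\in[-H,0]$ to $[0,1]$ by setting
$$u_g(x)=1+Q^*(x,g)/H,\qquad v_g(s)=\max_a u_g(s,a).$$
With $\rho_g=1+r_g$, the function $u_g$ is the unique solution of
$$u_g(x)=(1-\gamma)\rho_g(x)+\gamma P_xv_g. \tag{1}$$
Here $P_xv$ denotes the mean of $v$ under $P_x$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log(2SAGH/\epsilon)$.

### 2.2 Critic Size and Sample Complexity

Fix the spaces, $M$ and $\gamma$. An *architecture* is any map from bit strings to tables $\hat u:\mathcal X\times\mathcal G\to[0,1]$. Let $\mathrm{Size}(\epsilon)$ be the least $B$ for which some architecture has the following property: for every $P$, some $B$-bit string gives $\|\hat u-u\|_\infty\le\epsilon$. A lower bound on $\mathrm{Size}$ applies to every network with finite-precision weights.

In *value regression*, a learner sees independent pairs $(x,g)\sim\nu$, each with a binary label of mean $u_g(x)$. Such a label records whether an optimal rollout, stopped at a geometric time, is at its goal. Let $\mathrm{Samples}(\epsilon)$ be the least number of labels with which some learner achieves $\|\hat u-u\|_{L^2(\nu)}\le\epsilon$ with probability at least $2/3$, for every $P$ and $\nu$.

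## 3 Landmark Residual Network

Sec. 3.1 states the law governing the size of a critic. Sec. 3.2 builds the architecture behind it.

### 3.1 A Square-Root Law in GCRL

**Theorem 1.** *For every $\epsilon\in(0,1)$,*
$$\mathrm{Size}(\epsilon)=\tilde O(B^\star).$$
*Conversely, suppose that $S$ exceeds an absolute constant and*
$$A\ge2,\qquad 2\le G\le S,\qquad H\ge12\log_2S,\qquad \epsilon\le1/205. \tag{2}$$
*Then $\mathrm{Size}(\epsilon)=\Omega(B^\star/\log S)$ for a suitable $M$. When $G=S$, one may take $M(s,a)=s$.*

The proof is in Appendices A.3 and A.4. The lower bound for $G=S$ also holds when $\mathcal G\equiv\mathcal X$. Hence, for bounded $A\ge2$ and either of these goal spaces,
$$\mathrm{Size}(\epsilon)=\tilde\Theta(n^{3/2})\qquad\text{whenever } H\ge\sqrt S\ \text{ and }\ S^{-1/4}\le\epsilon\le1/205. \tag{3}$$
In this range, horizon and accuracy affect only the logarithmic factors.

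### 3.2 Network Design

**A Decomposition of the Dynamics.** Fix an integer $w\ge1$. Call a distribution *flat* if all its probabilities are at most $1/w$. After rounding, every transition splits into a sparse part and a flat part.

**Proposition 1.** *If the entries of $P_x$ are multiples of $1/D$, then $P_x=W_x+\mu_xq_x$, where $W_x\ge0$ has at most $1+w\ln D$ nonzero entries, $\mu_x\in[0,1]$, and $q_x$ is a flat distribution whenever $\mu_x>0$.*

The flat parts can all be sampled from one small set of states.

**Proposition 2.** *Given at most $n$ flat distributions $q_x$ on $\mathcal S$, there are jointly distributed states $Z(x)\sim q_x$ whose expected number of distinct values is at most $1+(S\ln n)/w$.*

Both proofs are in Appendix A.1.

**An Architecture for GCRL.** For $c\in[0,1]^{\mathcal X}$, let $\Psi_g(c)$ be the unique solution $u$ of
$$u(x)=(1-\gamma)\rho_g(x)+\gamma\sum_sW_x(s)\max_au(s,a)+\gamma\mu_xc(x). \tag{4}$$
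This is the optimal value of a sparse MDP in which a flat transition from $x$ ends the episode with payoff $c(x)$. It can be computed by one linear program.

An LRN has three components.

- *Shared weights.* These are the sparse vectors $W_x$ and, for each block $j\le J$ and each $x$ with $\mu_x>0$, two lists of states $(Y_{ji}(x))_{i\le N_1}$ and $(Z_{ji}(x))_{i\le N_0}$. The states occurring in the $Z$-lists form the set $\mathcal L$ of *landmarks*.
- *Goal embedding.* Each goal has a vector $\phi_g\in\mathbb R^{\mathcal L}$.
- *Residual blocks.* Starting from $v^0=0$, block $j$ computes
$$c^j(x)=\operatorname{clip}_{[0,1]}\Bigg[\frac1{N_1}\sum_i v^{j-1}(Y_{ji}(x))+\frac1{N_0}\sum_i(\phi_g-v^{j-1})(Z_{ji}(x))\Bigg] \tag{5}$$
and sets $u^j=\Psi_g(c^j)$ and $v^j(s)=\max_au^j(s,a)$. If $\mu_x=0$, we set $c^j(x)=0$.

The output is $\hat u_g=u^J$. Appendix B gives pseudocode.

**Theorem 2 (Universal approximation by LRN).** *Take any finite MDP, any $G$ reward functions $r_g:\mathcal X\to[-1,0]$, any $\epsilon\in(0,1)$ and any integer $1\le w\le S$. There is an LRN with $J=\lceil\log_2(2/\epsilon)\rceil$ blocks such that:*

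1. *its shared weights occupy $\tilde O(SA(w+\epsilon^{-2}))$ bits;*
2. *each goal embedding has $\tilde O(S/w)$ coordinates of $O(\log(2/\epsilon))$ bits;*
3. *given $r_g$ and $\phi_g$, it returns $\hat u_g$ with $\|\hat u_g-u_g\|_\infty\le\epsilon$, for every $g$.*

The proof is in Appendix A.2. Balancing $SAw$ against $GS/w$ gives $w\approx\sqrt{G/A}$, and hence the square root in $B^\star$.

Two facts drive the proof. First, $\Psi_g$ never amplifies errors, however long the horizon. Second, the landmarks in (5) estimate only the current residual. A logarithmic number of landmark samples per pair halves that residual, so the embedding dimension depends only logarithmically on $1/\epsilon$.

When $\mathcal G\equiv\mathcal X$, the output can also be made to satisfy the triangle inequality. These inequalities define a polyhedron containing $Q^*$, and a sup-norm projection onto it at most doubles the error.

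**Toy Example.** Consider a room with $w$ levers and $w$ doors. Pulling lever $r$ brings the agent to door $i$ with probability $0$ or about $1/w$, according to a bit $b_{ri}$. At a door, the agent may leave or go back to the levers. Leaving by door $i$ gives access to the goals $(\cdot,i)$. Lever $r$ also has a small chance of giving direct access to the goals $(r,\cdot)$.

For goal $(r,i)$, the best plan is to keep pulling lever $r$. Over about $w$ pulls, the tiny probability encoded by $b_{ri}$ becomes a constant difference in value. Thus $w^2$ goals read $w^2$ bits from a room with $O(w)$ states. About $S/w$ rooms can share the same goals, which gives $Sw=S\sqrt G$ bits. Appendix A.4 develops this example into the lower bound.

**A Unified View of Critic Representations.** The table lists sizes in bits, up to logarithms. The last column takes $\mathcal G\equiv\mathcal X$, $H\ge S$, and constant $A$ and $\epsilon$.

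| Representation | General size | All goals, long horizon |
|---|---|---|
| Value table | $SAG$ | $n^2$ |
| Transition model | $S^2A$ | $n^2$ |
| Sampled transition model | $SAH/\epsilon^2$ | at least $n^2$ |
| Arbitrary quasimetric on $\mathcal X$ | $(SA)^2$ | $n^2$ |
| LRN | $S\sqrt{AG}+SA/\epsilon^2$ | $n^{3/2}$ |

By Thm. 1, the smallest of the value table, the sampled model and LRN is optimal under (2), up to logarithms.

## 4 Related Work

Bilinear critics were proposed by Schaul et al. (2015) and Hong et al. (2022). Pitis et al. (2020), Wang and Isola (2022) and Liu et al. (2022) built networks that enforce the triangle inequality, and Wang et al. (2023) developed a training objective for such networks. The universal approximation results in this line concern the class of all quasimetrics. Our results concern the much smaller class of value functions with a given number of actions. Dubail et al. (2025) obtain low-rank representations of a fixed policy's shifted successor measure under spectral conditions. Here the optimal policy varies with the goal and the dynamics are unrestricted.

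The $H/\epsilon^2$ term in our upper bound is the known rate for planning with a generative model (Azar et al. 2013; Li et al. 2024). We include a short proof for completeness. The square-root upper bound and the matching lower bound are the new results.

LRN combines several earlier ideas. Landmarks have long been used for goal reaching (Kaelbling 1993), and planning layers appear in value iteration networks (Tamar et al. 2016). Keeping sparse neighborhoods and covering dense ones with a small set is the idea behind the additive spanners of Aingworth et al. (1999). Rust (1997) approximated Bellman operators with bounded densities on random grids. Sampling a residual in order to halve an error is the principle of variance-reduced value iteration (Sidford et al. 2018). Prop. 2 uses the standard exponential-clock form of correlated sampling, which is related to min-hashing (Broder 1997).

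Richens et al. (2025) and Letcher et al. (2026) study when a world model can be recovered from a general agent's policy or values. Thm. 1 gives a complementary limit. In regime (3), an accurate critic for all goals can be stored in a vanishing fraction of the bits needed for a general model.

## 5 Optimality Results

We now address two questions: whether a smaller critic needs less data (Sec. 5.1), and whether the saving extends beyond additive value error (Sec. 5.2).

### 5.1 The Square-Root Law Determines Sample Efficiency

**Theorem 3.** *For every $\epsilon\in(0,1)$, $\mathrm{Samples}(\epsilon)=\tilde O(B^\star/\epsilon^2)$. In the setting of the lower bound of Thm. 1,*
$$\mathrm{Samples}(\epsilon)=\Omega\big(B^\star/(\epsilon^2\log S)\big).$$
*In contrast, for large $n$ and $\epsilon\le1/205$, a learner that succeeds whenever $1-u$ is a $[0,1]$-valued quasimetric on $\mathcal X$ needs $\Omega(n^2/\epsilon^2)$ labels.*

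The proof is in Appendix A.5. In regime (3), knowing that the target is an optimal value function saves a factor of about $\sqrt n$ over knowing only that it is a quasimetric. No other universally valid bias can save more.

The theorem counts value labels, not environment steps. Its estimator is least squares over all parameter settings, and we do not claim that this optimization is efficient.

### 5.2 On Actors and Relative Error

**Proposition 3.** *Let $A=2$ and $\mathcal G=\mathcal S$. For arbitrarily large $S$, each of the following requires $\Omega(S^2)$ bits in the worst case:*

1. *a stationary, possibly randomized, goal-conditioned policy whose normalized value is within $1/50$ of optimal for all starts and goals, at a horizon $H=\Theta(S)$;*
2. *a critic that approximates every $|Q^*(x,g)|$ within a factor of $2$, at horizon $H=S^2$.*

The proof is in Appendix A.6. At the same constant accuracy, an actor can therefore need polynomially more memory than a critic. This is consistent with Thm. 1, because acting greedily on a critic can amplify its error by a factor of order $H$.

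## 6 Conclusion

We determined the size and regression sample complexity of optimal goal-conditioned critics in finite stochastic environments. Sharing dynamics across goals reduces the dependence on the number of goals to a square root, and at long horizons no architecture can do better in the worst case. Since Thm. 2 allows any finite family of bounded rewards, it also gives one answer to the closing question of Liu et al. (2022) about architectures for general rewards. It remains open whether the optimal sample complexity can be attained in polynomial time.

## Appendix A: Theory

### A.1 Proofs of Prop. 1 and Prop. 2

*Proof of Prop. 1.* Start with remainder $P_x$. While some entry exceeds a $1/w$ fraction of the remainder's mass, move that entry to $W_x$. Before move $t$, the remaining mass is at least $1/D$ and at most $e^{-(t-1)/w}$. So there are at most $1+w\ln D$ moves. The final remainder is either zero or a multiple of a flat distribution. ∎

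*Proof of Prop. 2.* Draw independent rate-one exponentials $(\xi_s)_{s\in\mathcal S}$. Let $Z(x)$ minimize $\xi_s/q_x(s)$ over the support of $q_x$. These ratios are independent exponentials with rates $q_x(s)$. Hence $Z(x)\sim q_x$, and the minimum is exponential with rate one.

If that minimum is at most $\ln n$, flatness gives $\xi_{Z(x)}\le(\ln n)/w$. The expected number of states with $\xi_s\le(\ln n)/w$ is at most $(S\ln n)/w$. The expected number of $x$ whose minimum exceeds $\ln n$ is at most $1$. Adding the two bounds proves the claim. ∎

### A.2 Proof of Thm. 2

**Rounding.** Let $D=\lceil4HS/\epsilon\rceil$. Round each $P_x$ to a distribution $P'_x$ whose entries are multiples of $1/D$, changing each entry by at most $1/D$. By (1), the new values satisfy
$$\|u_g-u'_g\|_\infty\le\gamma\|u_g-u'_g\|_\infty+S/D,$$
so they differ by at most $\epsilon/4$. From now on $P,u,v$ refer to the rounded MDP, and it suffices to achieve error $3\epsilon/4$. Split each $P_x$ by Prop. 1.

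**The planning layer.** The right side of (4) is a $\gamma$-contraction in $u$ and maps $[0,1]^{\mathcal X}$ to itself. So $\Psi_g(c)$ is well defined and lies in $[0,1]^{\mathcal X}$. Comparing (1) with (4) gives
$$u_g=\Psi_g(c^*),\qquad\text{where } c^*(x)=q_xv_g\text{ for }\mu_x>0.$$

For two payoff vectors, put $\Delta=\|\Psi_g(c)-\Psi_g(c')\|_\infty$. Let $\delta$ bound $|c(x)-c'(x)|$ over the pairs with $\mu_x>0$. Since $W_x$ has mass $1-\mu_x$, equation (4) gives $\Delta\le\gamma\max\{\Delta,\delta\}$. Therefore
$$\Delta\le\delta. \tag{6}$$

**Choice of parameters.** Let
$$\Lambda=\ln(16JnG),\qquad N_1=\lceil128\Lambda/\epsilon^2\rceil,\qquad N_0=\lceil8\Lambda\rceil.$$
Draw all $Y_{ji}(x)\sim q_x$ independently. Independently of these and of each other, draw the families $Z_{ji}(\cdot)$ from the coupling in Prop. 2.

Let $\bar v_g$ be $v_g$ rounded to the nearest multiple of $\epsilon/8$, and let $\phi_g$ be its restriction to $\mathcal L$. By Markov's inequality, with probability at least $3/4$,
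$$|\mathcal L|\le4JN_0\big(1+(S\ln n)/w\big)=\tilde O(S/w). \tag{7}$$

**Error of one block.** Fix $j$, $g$ and a pair $x$ with $\mu_x>0$. Condition on the lists of all earlier blocks. Then $v^{j-1}$ is a fixed function with values in $[0,1]$, and each of the two lists for $x$ in block $j$ is an i.i.d. sample from $q_x$. Put $e_{j-1}=\|v_g-v^{j-1}\|_\infty$. By Hoeffding's inequality,
$$\Big|\frac1{N_1}\sum_iv^{j-1}(Y_{ji}(x))-q_xv^{j-1}\Big|\le\frac\epsilon{16}$$
fails with probability at most $2e^{-N_1\epsilon^2/128}$, and
$$\Big|\frac1{N_0}\sum_i(v_g-v^{j-1})(Z_{ji}(x))-q_x(v_g-v^{j-1})\Big|\le\frac{e_{j-1}}2$$
fails with probability at most $2e^{-N_0/8}$. The total failure probability over all $j,g,x$ is at most $4JnGe^{-\Lambda}=1/4$. We may thus fix lists for which (7) and all these inequalities hold.

Replacing $v_g$ by $\phi_g$ in the second average costs at most $\epsilon/16$. Clipping cannot increase the distance to $c^*(x)\in[0,1]$. Hence $|c^j(x)-c^*(x)|\le\epsilon/8+e_{j-1}/2$, and (6) gives
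$$e_j\le\|u^j-u_g\|_\infty\le\epsilon/8+e_{j-1}/2.$$
Since $e_0\le1$, induction yields $\|u^J-u_g\|_\infty\le2^{-J}+\epsilon/4\le3\epsilon/4$.

**Size.** The vectors $W_x$ have at most $n(1+w\ln D)$ nonzero entries in total, each taking $O(\log D)$ bits. They determine the masses $\mu_x$. The lists contain at most $nJ(N_0+N_1)$ state names and determine $\mathcal L$. Together with (7), this proves the size bounds. ∎

### A.3 Proof of the Upper Bound in Thm. 1

We give one representation for each term of the minimum.

**The square-root term.** Apply Thm. 2 with $w=\lceil\sqrt{G/A}\rceil$, which is at most $S$ because $G\le SA$. The total number of bits is
$$\tilde O\big(n(w+\epsilon^{-2})+GS/w\big)=\tilde O\big(n(\sqrt{G/A}+\epsilon^{-2})\big).$$

**The term $G$.** Store the rounded table.

**The horizon term.** Put $\eta=\epsilon/2$, $\Lambda=\ln(8nG)$ and $N=\lceil3\Lambda H/\eta^2\rceil$. Store $N$ independent samples from each $P_x$, which takes $\tilde O(nH/\epsilon^2)$ bits. Let $\hat P_x$ be their empirical distribution. Let $\hat{\mathcal T}$ be the Bellman operator in (1) for $\hat P$, and output its fixed point $\hat u$. We omit the index $g$.

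The functions $f_\pm(t)=t\pm\eta t^2$ are nondecreasing and $2$-Lipschitz on $[0,1]$, with values in $[0,3/2]$. Let $y=P_xv$, and let $\sigma^2$ be the variance of $v$ under $P_x$. By Bernstein's inequality and a union bound, some choice of samples satisfies, for all $x,g$ and both signs,
$$|(\hat P_x-P_x)f_\pm(v)|\le2\sqrt{2\sigma^2\Lambda/N}+\Lambda/N\le\eta\sigma^2+\eta/H.$$
Since $P_xf_\pm(v)=f_\pm(y)\pm\eta\sigma^2$, we obtain
$$\hat P_xf_-(v)\le f_-(y)+\eta/H,\qquad \hat P_xf_+(v)\ge f_+(y)-\eta/H.$$

Also $u(x)=\rho(x)/H+\gamma y$, so convexity gives $u(x)^2\le1/H+\gamma y^2$. Using $\max_af_\pm(u(s,a))=f_\pm(v(s))$, these bounds give
$$\hat{\mathcal T}\big(f_-(u)+2\eta\big)\le f_-(u)+2\eta,\qquad \hat{\mathcal T}\big(f_+(u)-2\eta\big)\ge f_+(u)-2\eta.$$
The operator $\hat{\mathcal T}$ is a monotone contraction, so $\hat u$ lies between $f_+(u)-2\eta$ and $f_-(u)+2\eta$. Hence $\|\hat u-u\|_\infty\le\epsilon$. ∎

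### A.4 Proof of the Lower Bound in Thm. 1

**Hard families.** Let $k=2^\kappa\le(205\epsilon)^{-2}$ and $\zeta=205\epsilon\sqrt k\le1$. A *noisy copy* of a bit equals that bit with probability $(1+\zeta)/2$. For bits $b=(b_z)_{z\in\{0,1\}^\kappa}$ and $j\in\{0,1\}^\kappa$, define
$$y_j(b)=\frac12-\frac{\zeta}{2k}\sum_z(-1)^{b_z+\langle z,j\rangle}.$$
This is the probability that $e+\langle z,j\rangle$ is odd, where $z$ is uniform and $e$ is a noisy copy of $b_z$.

A *hard family of order $m=Tk$* is a family of tables $u^b$, indexed by all $b=(b_1,\dots,b_T)\in\{0,1\}^m$, with the following property. There are $m$ distinct table entries, indexed by $(t,j)\in[T]\times\{0,1\}^\kappa$, at which
$$u^b(t,j)=f(y_j(b_t)).$$
Here $f:[0,1]\to[1/6,2/3]$ is a fixed function with $1/36\le f'\le1$.

**Lemma 1.** *Representing a hard family of order $m\ge24$ to accuracy $\epsilon$ takes at least $m/8$ bits. Learning it takes $\Omega(m/\epsilon^2)$ labels.*

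*Proof.* Let $\nu$ be uniform on the $m$ entries, and let $\operatorname{ham}$ denote Hamming distance. By orthogonality of the characters $(-1)^{\langle z,j\rangle}$,
$$\mathbb E_{(t,j)\sim\nu}\big(y_j(b_t)-y_j(b'_t)\big)^2=(205\epsilon)^2\operatorname{ham}(b,b')/m.$$
The Varshamov–Gilbert bound (Tsybakov 2009, Lemma 2.9) gives at least $2^{m/8}$ strings at pairwise distance at least $m/8$. Any two of them satisfy
$$2\epsilon<\frac{205\epsilon}{36\sqrt8}\le\|u^b-u^{b'}\|_{L^2(\nu)}\le205\epsilon.$$
No table is within $\epsilon$ of two of these tables, which proves the first claim.

Bernoulli laws with means $p,p'\in[1/6,2/3]$ have KL divergence at most $\frac{36}5(p-p')^2$. So one labeled sample contributes $O(\epsilon^2)$ to the divergence between any two members. A successful learner identifies the member with probability $2/3$, and Fano's inequality gives the second claim. ∎

We construct two hard families that share one routing network. Throughout, unspecified actions duplicate a specified one, and unused states lead to an absorbing sink.

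**Lemma 2.** *Let $R,h,k$ be powers of two with $h\le R$. Put $w=hk$ and $d=\kappa+1+\log_2R$. There is a deterministic two-action network with $O(Rwd)$ states and absorbing goal states $(r,i,j)\in[R]\times[h]\times\{0,1\}^\kappa$, with the following entry states:*

- *$E_r$, which reaches exactly the goals $(r,\cdot,\cdot)$;*
- *$E_{i,z,e}$, for $i\in[h]$, $z\in\{0,1\}^\kappa$ and $e\in\{0,1\}$, which reaches exactly the goals $(\cdot,i,j)$ with $e+\langle z,j\rangle$ odd.*

*Every goal reachable from an entry state is at distance exactly $d$ from it.*

*Proof.* From $E_r$, use a path of length $d-\log_2w\ge1$, followed by a complete binary tree whose leaves are the $w$ required goals.

For the other entries, use states $(i,t,z,e)$ with $0\le t\le\kappa$, and set $E_{i,z,e}=(i,0,z,e)$. At level $t-1$, action $a\in\{0,1\}$ adds $az_t$ to $e$ modulo $2$, overwrites $z_t$ with $a$, and advances to level $t$. Playing $j_1,\dots,j_\kappa$ therefore leads to $(i,\kappa,j,e+\langle z,j\rangle\bmod2)$. If the last coordinate is $0$, the next state is the sink. Otherwise it is the root of a complete binary tree whose leaves are the $R$ goals $(\cdot,i,j)$.

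The paths, trees and levels use $O(Rd+Rw+w(\kappa+1))$ states. ∎

Let $\lambda=\log_2S$ and $G_0=\min\{G-1,\lfloor cS/\lambda\rfloor\}$, where $c>0$ is a small absolute constant. For large $S$ we have $G_0\ge1$ and $G_0=\Omega(G/\lambda)$. If $Rw\le G_0$, then $d\le\lambda+1$, and the network together with $R$ extra states occupies at most $S/2$ states.

Let $M$ give each goal state its own label and map the remaining states onto the remaining labels. A network state at distance $t$ from goal $g$ then has $v_g=\gamma^t$, and one that cannot reach $g$ has $v_g=0$. The same holds for $\mathcal G\equiv\mathcal X$ if we use a fixed action at each goal state.

**Family I: one random step.** Take $R=h=1$. Let $k$ be the largest power of two not exceeding $\min\{G_0,(205\epsilon)^{-2}\}$. Give each of the $T\ge n/2$ state-action pairs $x$ outside the network its own string $b_x\in\{0,1\}^k$. The pair $x$ leads, with probability $1/3$ each, to

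- the sink;
- the entry $E_1$;
- an entry $E_{1,z,e}$, where $z$ is uniform and $e$ is a noisy copy of $b_{x,z}$.

Its value for goal $(1,1,j)$ is $f(y_j(b_x))$, where $f(y)=\gamma^{d+1}(1+y)/3$. Since $\gamma^{d+1}\ge1-(d+1)/H\ge1/2$, this is a hard family of order
$$m_{\rm I}=Tk=\Omega\big(n\min\{G,\epsilon^{-2}\}/\lambda\big). \tag{8}$$

**Family II: rooms.** Let $A_0$ be the largest power of two not exceeding $A$, and suppose $A_0\le G_0$. Let $h_0$ and $k_0$ be the largest powers of two not exceeding $H/(12\lambda)$ and $(205\epsilon)^{-2}$, respectively. Let $w$ be the largest power of two not exceeding $\min\{\sqrt{G_0/A_0},h_0k_0\}$. Write $w=hk$ with powers of two $h\le h_0$ and $k\le k_0$. Set
$$R=A_0w,\qquad \ell=\log_2w,\qquad \alpha=1/(4h).$$
Then $Rw\le G_0$. Build the network of Lemma 2, and add for each $r$ a state $F_r$ that leads to $E_r$.

Now add $\lfloor S/(8w)\rfloor\ge S/(16w)$ rooms. Each room has $4w$ states:

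- A complete binary decision tree with $w$ leaves. Each leaf has $A_0$ distinct actions, giving $R$ state-action pairs that we call *levers*.
- A *lobby*, which leads to the root of the tree.
- $2w$ *doors* $(i,z,e)$. At a door, one action leads to $E_{i,z,e}$ and the other leads to the root.

Each triple $(o,r,i)$, consisting of a room $o$, a lever $r$ and an index $i\in[h]$, has its own string $b_{o,r,i}\in\{0,1\}^k$. Lever $r$ in room $o$ leads

- to $F_r$ with probability $\alpha$;
- to the sink with probability $\alpha$;
- with probability $1/4$ to a door $(i,z,e)$, where $(i,z)$ is uniform and $e$ is a noisy copy of bit $z$ of $b_{o,r,i}$;
- to the lobby otherwise.

Fix a room $o$ and a goal $(r^*,i,j)$. Put $\theta=\gamma^{d+1}$ and $p_r=y_j(b_{o,r,i})$. Call a door *open* if its entry state reaches the goal. Leaving by an open door has value $\theta$, and leaving by any other door has value $0$. Lever $r$ leads to an open door with probability $\alpha p_r$. The state $F_r$ has value $\theta\mathbf 1\{r=r^*\}$.

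Put $\beta=\gamma^{\ell+2}$ and $\sigma=(1-\beta)/\alpha$. We claim that the lobby has value $U=f(p_{r^*})$, where
$$f(y)=\frac{\beta\theta(1+y)}{\sigma+\beta(2+y)}.$$
To verify this, assign $U$ to the lobby and the closed doors, and $\theta$ to the open doors. Note that $0\le U\le\frac23\theta$. Lever $r$ then has value
$$\gamma\big[\alpha\theta\mathbf 1\{r=r^*\}+\alpha p_r\theta+(1-2\alpha-\alpha p_r)U\big].$$
Lever $r^*$ is optimal, because its advantage over any other lever $r$ is
$$\gamma\alpha\big[\theta+(p_{r^*}-p_r)(\theta-U)\big]\ge0.$$
Reaching a leaf from the lobby or a door takes $\ell+1$ steps. So returning to the root has value
$$\beta\big[\alpha(1+p_{r^*})\theta+\big(1-\alpha(2+p_{r^*})\big)U\big],$$
which equals $U$ by the definition of $f$. Since $0\le U\le\theta$, the assigned door values are also consistent. The Bellman equation holds, and uniqueness proves the claim.

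It remains to check the conditions on $f$. Since $\ell\le\lambda/2$ and $h\le H/(12\lambda)$,
$$0\le\sigma\le\frac{4h(\ell+2)}H\le1,\qquad \beta\theta\ge1-\frac{\ell+d+3}H\ge\frac12.$$
Hence $f(0)\ge1/6$ and $f(1)\le2/3$. Moreover,
$$f'(y)=\frac{\beta\theta(\sigma+\beta)}{(\sigma+\beta(2+y))^2}\in\left[\frac{\beta\theta}{9(\sigma+\beta)},\ \frac{\beta\theta}{\sigma+2\beta}\right]\subseteq\left[\frac1{36},1\right].$$

Use one action at each lobby as the queried pair, and take $t=(o,r,i)$. This gives a hard family of order
$$m_{\rm II}\ge\frac S{16w}\cdot Rw=\Omega\big(n\min\{\sqrt{G/A},H\epsilon^{-2}\}/\lambda\big). \tag{9}$$
If instead $A_0>G_0$, then $G/A=O(\lambda)$, and $m_{\rm I}\ge n/2$ already meets the last bound in (9).

**Combining the families.** If $\sqrt{G/A}\ge\epsilon^{-2}$, then (9) is $\Omega(B^\star/\lambda)$. Otherwise (8) is $\Omega(B^\star/\lambda)$. Lemma 1 completes the proof. ∎

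### A.5 Proof of Thm. 3

We use the following standard bound (Györfi et al. 2002, Thm. 7.1). For $N$ labels in $[0,1]$ with regression function $u$, least squares over a finite class $\mathcal F$ of $[0,1]$-valued functions satisfies
$$\mathbb E\|\hat u-u\|_{L^2(\nu)}^2\le2\min_{f\in\mathcal F}\|f-u\|_{L^2(\nu)}^2+C\,\frac{1+\ln|\mathcal F|}N,$$
where $C$ is an absolute constant. Take $\mathcal F$ to be the outputs of the architecture in Thm. 1 at accuracy $\epsilon/4$. For some $N=\tilde O(B^\star/\epsilon^2)$, the right side is at most $\epsilon^2/3$. Markov's inequality gives the upper bound.

The lower bound follows from Lemma 1 and the families in Appendix A.4.

For quasimetrics, form a hard family with $k=1$, $T=n(n-1)$ and $f(y)=(1+2y)/6$. Use the off-diagonal entries as queries and set $u=1$ on the diagonal. All off-diagonal entries of $1-u$ lie in $[1/2,5/6]$, so $1-u$ is a quasimetric. Lemma 1 gives $\Omega(n^2)$ bits and $\Omega(n^2/\epsilon^2)$ labels. ∎

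### A.6 Proof of Prop. 3

Both constructions encode an arbitrary matrix $b\in\{0,1\}^{w\times w}$, with $w\ge2$.

**Actors.** Use a hub, a lobby, $w$ decision states, $w$ doors and $w$ absorbing goals. The hub leads to a uniform decision state $s$. After action $a\in\{0,1\}$, a uniform index $z\in[w]$ is drawn. The agent moves to door $z$ if $a=b_{sz}$, and to the lobby otherwise. The lobby leads to the hub. Door $z$ offers a choice between the hub and goal $z$. Set $\beta=\gamma^3=1-1/w$, so that $w\le H\le3w$.

For goal $z$, let $p_z=\frac1w\sum_s\pi(b_{sz}\mid s,z)$. Each round reaches door $z$ with probability $p_z/w$. Even with optimal choices at the doors, the hub's value is only $\beta p_z/(1+\beta p_z)$. This function of $p_z$ has derivative at least $2/9$ on $[0,1]$, and an optimal policy has $p_z=1$.

A $1/50$-optimal policy therefore has $p_z\ge0.91$ for every $z$. Its more likely action at $(s,z)$ equals $b_{sz}$ on all but at most $0.18w^2$ entries. A Hamming ball of that radius has at most $2^{0.7w^2}$ elements. So at least $0.3w^2=\Omega(S^2)$ bits are needed.

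**Relative error.** Use $w$ sources, $w$ doors, $w$ absorbing goals, a sink and two one-way corridors with cells $1,\dots,w$. One corridor ascends and the other descends. At cell $i$, the agent may exit to goal $i$ or continue. Door $z$ offers ascending cell $z+1$ or descending cell $z-1$. Nonexistent cells are replaced by the sink. Thus door $z$ reaches every goal except $z$.

Source $s$ draws a uniform $z\in[w]$. It leads to door $z$ if $b_{sz}=1$, and to ascending cell $1$ otherwise. If $b_{sg}=0$, the agent can reach $g$ surely within $w+2$ steps, so $|Q^*(s,a,g)|\le w+2$. If $b_{sg}=1$, then with probability $1/w$ it can never reach $g$, so $|Q^*(s,a,g)|\ge H/w$.

Here $S=5w+1$, so $H=S^2>4w(w+2)$. A factor-$2$ approximation therefore determines all $w^2$ bits. ∎

## Appendix B: Algorithm

**Algorithm 1: Computation of $Q(\cdot,\cdot,g)$ with LRN**

```python
def forward(self, reward, phi):
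    # reward: (S*A,) entries in [-1, 0]
    # phi:    goal embedding, indexed by landmark states
    v = zeros(S)
    for Y, Z in self.blocks:      # Y: (S*A, N1), Z: (S*A, N0)
        # 1. Flat transitions: current estimate + landmark residual
        c = v[Y].mean(-1) + (phi[Z] - v[Z]).mean(-1)
        # 2. Sparse transitions: solve Eq. (4)
        u = solve_sparse_mdp(self.W, 1 + reward, c.clip(0, 1))
        v = u.reshape(S, A).max(-1)
    return H * (u - 1)
```
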